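# SMOOTHING OF STRONGLY STABLE PROGRAMS IN TWO VARIABLES WITHOUT LOSS OF STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stability of a stationary solution makes sense for data which are not twice differentiable. We ask whether such data can be approximated by smooth data which are equally stable. At saddle points mollification may fail, even for piecewise quadratic functions. We give a positive answer for functions of two variables. On compact sets, a $C^1$-function with locally injective gradient is a $C^1$-limit of polynomials with nonsingular Hessians. For a $C^{1,1}$-function, one sequence of polynomials inherits the regularity condition given by the set-valued directional derivative of the gradient, simultaneously for all quadratic perturbations which satisfy it on the closure of a given bounded domain. In particular, the local Lipschitz moduli of the gradient and of its inverse are both kept up to an arbitrarily small error. An application is given to constrained programs in $n$ variables whose data are $C^2$ except for one objective term depending on two variables.

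**Key words.** Strongly stable stationary solution, programs with $C^{1,1}$-data, set-valued directional derivative, smoothing, gradient homeomorphism, obstacle problem

## 1. Introduction

Given an open set $Q\subset R^2$ and a function $g\in C^1(Q)$, consider the programs

$$P(t):\qquad \min_x\ \{\,g(x)-t^Tx \mid x\in Q\,\},\qquad t\in R^2 .$$

Their stationary solutions are given by $Dg(x)=t$. A stationary solution $x^o$ of $P(0)$ is *strongly stable* if, for small $t$, the program $P(t)$ has exactly one stationary solution $x(t)$ in a fixed neighborhood of $x^o$, and $x(t)\to x^o$ as $t\to0$. This is Kojima's notion [16] in the parametric form used by Klatte, Kummer and Walzebok [15]. By invariance of domain, it holds if and only if $Dg$ is injective near $x^o$.

If $Dg$ is locally Lipschitzian, in symbols $g\in C^{1,1}(Q)$, the analysis in [15] is based on the set-valued directional derivative

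$$\Delta Dg(x;h):=\{\,z \mid \exists\,x^k\to x,\ \exists\,s_k\to+0:\ s_k^{-1}(Dg(x^k+s_kh)-Dg(x^k))\to z\,\}.$$

By Kummer's theorem [17], $Dg$ has a Lipschitzian local inverse at $x$ if and only if

$$0\notin\Delta Dg(x;h)\qquad\text{for all } h\ne0. \tag{1.1}$$

Limits of smooth functions whose Hessians and inverse Hessians are uniformly bounded satisfy (1.1). This is the principle behind Warga's derivative containers [22]. Our question is the converse. Does every function satisfying (1.1) arise in this way, and can its constants be kept?

At the local minimizers of $P(0)$ the answer is easy, since the bounds on the Hessian describe a convex set of matrices and survive mollification. At a saddle point this argument breaks down. Section 4 contains a piecewise quadratic function satisfying (1.1) whose mollifications have singular Hessians at every scale.

We prove the following.

* If $g\in C^1(Q)$ and $Dg$ is locally injective, then on each compact subset of $Q$ the function $g$ is a $C^1$-limit of polynomials with nonsingular Hessians (Theorem 2.6).
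* Let $g\in C^{1,1}(Q)$, and let $U$ be a bounded domain with closure in $Q$. Then one sequence of polynomials is uniformly nondegenerate under every quadratic perturbation for which the perturbed $g$ satisfies (1.1) on $\operatorname{cl}U$ (Theorem 3.2). This gives smoothing with an arbitrarily small loss in both local Lipschitz moduli (Corollary 3.3).

The closest results known to us concern planar maps without gradient structure. Iwaniec, Kovalev and Onninen [12] approximate Sobolev homeomorphisms by diffeomorphisms. Daneri and Pratelli [7] do so for bi-Lipschitz homeomorphisms, with a power loss in the constant. These constructions do not keep a map a gradient. For gradient maps, Ball [1] and Guerra and Tione [10] show that convexity and the index behave as they do for smooth nondegenerate functions. Su, Zhang and Zhao [20] study first-order methods on a class described by secant inequalities in place of spectral bounds. We know of no earlier smoothing theorem for saddle points which retains both the gradient structure and the moduli.

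Several ingredients are borrowed. Lemma 2.2 adapts the piecewise smooth approximation of Słodkowski [19] and Bungart [2]. Lemma 2.3 adapts Caffarelli's proof that global solutions of the obstacle problem are convex [3]. Lemma 2.5 is an argument of Lewy's type [18]. Elliptic surfaces in matrix space were used to separate gradients by Šverák [21] and by Faraco and Székelyhidi [8]. Our construction encloses $g$ between two piecewise quadratic obstacles and solves between them an elliptic equation built from the Hessians of $g$.

Section 2 develops this construction and treats $C^1$ data. Section 3 contains the main theorem. Section 4 discusses mollification, constrained programs and the limits of the method.

We write $B(x,r)$ for the closed ball and $|\cdot|$ for the Euclidean norm or the operator norm. The space of symmetric $(2,2)$-matrices is $\mathbb S$, with the semidefinite order $\preceq$. The eigenvalues of $A\in\mathbb S$ are $\lambda_1(A)\le\lambda_2(A)$, and $A$ is *indefinite* if $\lambda_1(A)<0<\lambda_2(A)$. Thus each $A\in\mathbb S$ is either semidefinite or indefinite, and in the second case it is nonsingular. Convergence in $C^1(K)$ means uniform convergence of values and gradients on $K$. Recall that a function which is $C^2$ near a compact set $K$ can be approximated by polynomials uniformly on $K$, together with its first and second derivatives.

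## 2. Smoothing of continuously differentiable data

We first collect the known results to be used. The following one is Ball's theorem [1], applied along chains of discs; see also [10].

**Proposition 2.1:** Let $Q$ be connected, let $g\in C^1(Q)$, and let $Dg$ be locally injective. If $g-l$ has a local minimizer for some affine function $l$, then $g$ is convex on every disc in $Q$.

By an *elliptic operator* we mean a function $F\in C^\infty(\mathbb S)$ with bounded second derivatives such that, for some $\theta>0$,

$$\theta\operatorname{tr}P\le F(A+P)-F(A)\le\theta^{-1}\operatorname{tr}P\qquad(A\in\mathbb S,\ P\succeq0).$$

Then $F(A+\cdot)$ is also an elliptic operator. The following facts are classical in two variables. For (E1)–(E3) see [4, Chapters 4 and 8], [9, Chapter 17] and [6, §4]; for (E4) see [11].

**(E1)** If $w\ge0$ is $C^2$ on $B(0,2R)$ and $|F(D^2w)|\le M$, then $w\le C(w(0)+R^2)$ on $B(0,R)$, where $C$ depends only on $F$ and $M$.

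**(E2)** A family of $C^2$-functions $w$ for which $w$ and $F(D^2w)$ are locally uniformly bounded is precompact in $C^1_{loc}$. If the functions $F(D^2w)$ are also locally uniformly Lipschitzian, it is precompact in $C^2_{loc}$. A $C^2$-solution of $F(D^2w)=\beta(w)$ with $\beta\in C^\infty$ is of class $C^\infty$.

**(E3)** Let $\Omega$ be bounded and open with smooth boundary. Let $b(x,s)$ be bounded, Lipschitzian and nondecreasing in $s$. Then $F(D^2u)=b(x,u)$ has a solution $u\in C^2(\Omega)\cap C(\operatorname{cl}\Omega)$ with any prescribed continuous boundary values.

**(E4)** If a solution of a linear elliptic equation $\sum a_{ij}v_{ij}=0$ with smooth coefficients vanishes to infinite order at a point, then it vanishes near that point.

Call $\mathcal A\subset\mathbb S$ a *lower test set* for $g$ if

* $\mathcal A$ is open, and $A+P\in\mathcal A$ whenever $A\in\mathcal A$ and $P\succeq0$;
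* $D^2\varphi(x)\in\operatorname{cl}\mathcal A$ whenever $\varphi$ is $C^2$ and $g-\varphi$ has a local maximum at $x\in Q$.

Call $\mathcal A$ an *upper test set* for $g$ if $-\mathcal A$ is a lower test set for $-g$.

We fix a countable dense set $\mathcal Q$ of polynomials of degree at most two such that no two of them have the same value and the same gradient at any point. Such a polynomial has at most one critical value. Hence $\mathcal Q$ can be obtained from any dense sequence by successive small changes of the constant terms.

**Lemma 2.2:** Let $\mathcal A$ be a lower test set for $g\in C^1(Q)$, let $K\subset Q$ be compact, and let $\varepsilon>0$. Then there is a continuous function $\psi$ near $K$ such that $g-\varepsilon<\psi<g$ on $K$ and, for each $x\in K$,

$$\begin{gathered}\psi \text{ is near } x \text{ the maximum of finitely many } q\in\mathcal Q\\ \text{with } D^2q\in\mathcal A \text{ and } |Dq(x)-Dg(x)|<\varepsilon .\end{gathered}\tag{2.1}$$

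**Proof:** Let $K_1\subset Q$ be a compact neighborhood of $K$. Let $\mathcal P$ be the class of continuous functions $\psi<g$ on $K_1$ which satisfy (2.1) at all $x\in K$ with $\psi(x)\ge g(x)-\varepsilon$. This class contains $g-2\varepsilon$ and is closed under finite maxima. Its supremum $w$ is lower semicontinuous, and $w=g$ on $K_1\setminus K$. By compactness it suffices to show that $w=g$ on $K$.

Suppose that $m:=\max(g-w)>0$. Choose $\delta>0$ with $\delta|x|^2<m/2$ and $2\delta|x|<\varepsilon/2$ on $K_1$. Let $(x,y)$ maximize

$$g(x)+\delta|x|^2-w(y)-k|x-y|^2$$

on $K_1\times K_1$. For large $k$ the distance $|x-y|$ is small and $w(y)<g(y)$. Thus $y\in K$, and $x$ is interior to $K_1$.

The theorem on sums [6, Theorem 3.2] gives a vector $p$ and matrices $X\preceq Y$ such that $(p,X)$ is a limiting second-order superjet of $g+\delta|\cdot|^2$ at $x$ and $(p,Y)$ is a limiting second-order subjet of $w$ at $y$. Hence $p=Dg(x)+2\delta x$ and $X-2\delta I\in\operatorname{cl}\mathcal A$. It follows that $Y-\delta I\in\mathcal A$ and, for large $k$, that $|p-Dg(y)|<\varepsilon$.

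Passing to a nearby ordinary subjet, we find a point $y'$ with $w(y')<g(y')$ and a quadratic function $q_o$ such that

$$D^2q_o\in\mathcal A,\qquad |Dq_o(y')-Dg(y')|<\varepsilon,$$

and $w-q_o$ has a strict local minimum with value $0$ at $y'$. Take a small closed disc $V$ about $y'$. Raise $q_o$ slightly and approximate it by $q\in\mathcal Q$. In this way we obtain $D^2q\in\mathcal A$ and

$$q<g \text{ and } |Dq-Dg|<\varepsilon \text{ on } V,\qquad q<w \text{ on } \operatorname{bd}V,\qquad q(y')>w(y').$$

By compactness, some $\psi\in\mathcal P$ exceeds $q$ on $\operatorname{bd}V$. Replacing $\psi$ on $V$ by $\max\{\psi,q\}$ gives a member of $\mathcal P$ which exceeds $w$ at $y'$. This is a contradiction. //

**Lemma 2.3:** For each elliptic operator $F$ there is a number $\kappa>0$ with the following property. Let $\beta\in C^\infty(R)$ be bounded, and suppose that

$$\beta'\ge0,\qquad \beta=0 \text{ on } [1,\infty),\qquad \beta''+\kappa(\beta')^2\le0 \text{ on } [0,\infty). \tag{2.2}$$

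Then, for every $A\in\mathbb S$, each nonnegative solution $W\in C^2(R^2)$ of $F(A+D^2W)=\beta(W)$ is convex.

**Proof:** Given any sequence $\{x^k\}$, put

$$r_k:=(1+W(x^k))^{1/2},\qquad W_k(y):=r_k^{-2}W(x^k+r_ky).$$

Then $W_k\ge0$, $W_k(0)\le1$ and $F(A+D^2W_k)=\beta(r_k^2W_k)$. By (E1) and (E2), along a subsequence we have $r_k\to r\in[1,\infty]$ and $W_k\to V\ge0$ in $C^1_{loc}(R^2)$.

If $r<\infty$, put $O:=R^2$ and $\tilde\beta(s):=\beta(r^2s)$. If $r=\infty$, put $O:=\{V>0\}$ and $\tilde\beta:=0$. In the second case $V(0)=1$, and $\beta(r_k^2W_k)$ eventually vanishes on each compact subset of $O$. In both cases $0\in O$, and (E2) shows that $W_k\to V$ in $C^2_{loc}(O)$, that $V\in C^\infty(O)$, and that

$$F(A+D^2V)=\tilde\beta(V)\quad\text{on } O .$$

In particular, $D^2W(x^k)\to D^2V(0)$ along the subsequence. Since the sequence was arbitrary, $D^2W$ is bounded.

Suppose that $m:=\inf W_{ee}<0$ for some unit vector $e$, and apply this construction to a minimizing sequence. Then $v:=V_{ee}$ satisfies $v\ge m$ on $O$ and $v(0)=m$. Put $X:=D^2V_e$. Differentiating the equation once and twice in direction $e$ gives

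$$\sum F_{ij}X_{ij}=\tilde\beta'V_e,\qquad \sum F_{ij}v_{ij}=-D^2F(X,X)+\tilde\beta''V_e^2+\tilde\beta'v .$$

Since $Xe=Dv$, in an orthonormal basis $(e,e^\perp)$ only the entry $X_{22}$ is not a component of $Dv$. By ellipticity the first equation controls this entry, so $|X|\le C(|Dv|+\tilde\beta'|V_e|)$. Consequently

$$|D^2F(X,X)|\le\kappa\,\big(|Dv|^2+(\tilde\beta')^2V_e^2\big)$$

with a constant $\kappa>0$ depending only on $F$. The last inequality in (2.2) also holds for $\tilde\beta$. Therefore

$$\sum F_{ij}v_{ij}\le\kappa|Dv|^2\qquad\text{where } v<0 .$$

By the strong minimum principle, $v\equiv m$ on the component of $O$ containing $0$.

We may assume that $V_e(0)\le0$, since otherwise we replace $e$ by $-e$. As long as the ray $\{se\mid s\ge0\}$ remains in $O$, we have $V_e(se)\le ms$. Since $V\ge0$, the ray must leave $O$. At the first exit point $V=0$, and hence $DV=0$. This contradicts $V_e(se)\le ms<0$. //

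The next proposition is the common basis of both smoothing theorems.

**Proposition 2.4:** Let $\mathcal A_-$ be a lower and $\mathcal A_+$ an upper test set for $g\in C^1(Q)$. Let $F$ be an elliptic operator, let $K\subset Q$ be compact, and let $\varepsilon>0$. Then there is a $C^2$-function $u$ near $K$ such that $|u-g|<\varepsilon$ and, at each $x\in K$, one of the following holds:

1. $F(D^2u)=0$ in a neighborhood of $x$;
2. $F(D^2u(x))\le0$, $\;D^2u(x)\in\mathcal A_-$ and $|Du(x)-Dg(x)|<\varepsilon$;
3. $F(D^2u(x))\ge0$, $\;D^2u(x)\in\mathcal A_+$ and $|Du(x)-Dg(x)|<\varepsilon$.

**Proof:** Choose a bounded open set $\Omega\supset K$ with smooth boundary and $\operatorname{cl}\Omega\subset Q$. Applying Lemma 2.2 to $g$ and to $-g$, we obtain

$$g-\varepsilon<\psi_-<g<\psi_+<g+\varepsilon\quad\text{on }\operatorname{cl}\Omega .$$

Locally, $\psi_-$ is a maximum and $\psi_+$ a minimum of quadratic pieces. Finitely many pieces suffice on $\operatorname{cl}\Omega$. Let $M>|F(D^2q)|$ for all these pieces $q$.

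Take a smooth nondecreasing function $\chi>0$ which is constant near $-\infty$, concave on $[0,\infty)$, equal to $1$ on $[1,\infty)$, and satisfies $\chi(0)=e^{-\kappa M}$. Then $\beta:=\kappa^{-1}\log\chi$ satisfies (2.2), and $\beta(0)=-M$. For $0<2\eta<\min(\psi_+-\psi_-)$, use (E3) to solve

$$F(D^2u_\eta)=\beta\Big(\frac{u_\eta-\psi_-}{\eta}\Big)-\beta\Big(\frac{\psi_+-u_\eta}{\eta}\Big)\ \text{ in }\Omega,\qquad u_\eta=g\ \text{ on }\operatorname{bd}\Omega . \tag{2.3}$$

Suppose that $u_\eta-\psi_-$ has a nonpositive minimum. It is attained in $\Omega$, and there $u_\eta-q$ has a local minimum for some piece $q$. Hence the left-hand side of (2.3) exceeds $-M$ at that point, while the right-hand side is at most $-M$. This contradiction and its counterpart for $\psi_+$ give

$$\psi_-<u_\eta<\psi_+,\qquad |F(D^2u_\eta)|\le M .$$

Alternative 1 holds wherever $u_\eta-\psi_->\eta$ and $\psi_+-u_\eta>\eta$. We show that, for small $\eta$, alternative 2 holds at all points of $K$ with $u_\eta-\psi_-\le\eta$. The argument for alternative 3 is symmetric.

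Otherwise there are a sequence $\eta\to0$ and such points $x_\eta\to\bar x\in K$ at which alternative 2 fails. Near $\bar x$ write $\psi_-=\max\{q_1,\dots,q_l\}$ as in (2.1), with $q_j(\bar x)=\psi_-(\bar x)$ for all $j$. By the choice of $\mathcal Q$, the gradients $Dq_j(\bar x)$ are distinct. We may assume that $\psi_-(x_\eta)=q_1(x_\eta)$. Put

$$A:=D^2q_1,\qquad w_\eta(y):=\eta^{-1}(u_\eta-q_1)(x_\eta+\sqrt\eta\,y).$$

On each fixed disc we have $w_\eta\ge0$ for small $\eta$, and $w_\eta(0)\le1$. By (E1), the functions $w_\eta$ are locally uniformly bounded. In particular, the second term on the right of (2.3) eventually vanishes on each rescaled disc $B(0,R)$.

For $j\ne1$, the function $\eta^{-1}(q_j-q_1)(x_\eta+\sqrt\eta\,y)$ lies below $w_\eta$. It is therefore bounded above on $B(0,R+1)$, uniformly in $\eta$. Its Hessian is constant, and the norm of its gradient tends to infinity. Hence it is eventually negative on $B(0,R)$.

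Thus $F(A+D^2w_\eta)=\beta(w_\eta)$ on $B(0,R)$ for small $\eta$. By (E2), a subsequence converges in $C^2_{loc}$ to a nonnegative solution $W$ on $R^2$. By Lemma 2.3, $W$ is convex. Consequently

$$D^2u_\eta(x_\eta)\to A+D^2W(0)\in\mathcal A_-,\qquad Du_\eta(x_\eta)\to Dq_1(\bar x).$$

Moreover $F(D^2u_\eta(x_\eta))\le0$. Since $\mathcal A_-$ is open, alternative 2 holds at $x_\eta$ for small $\eta$, a contradiction. //

**Lemma 2.5:** Let $v$ be $C^2$ near $B(x,r)$. Suppose that at each point of this disc either $D^2v$ is indefinite, or $F(D^2v)=0$ nearby, where $F$ is an elliptic operator with $F(0)=0$. Suppose that $Dv-Dv(x)$ has no zero on the boundary circle and has winding number $\pm1$ there. Then $D^2v(x)$ is indefinite.

**Proof:** By ellipticity, a matrix $A$ with $F(A)=0$ is indefinite or zero. Hence $\det D^2v\le0$ on the disc. Near each zero of $D^2v$, the function $v$ is smooth and solves the linear elliptic equation with coefficients $a_{ij}=\int_0^1F_{ij}(sD^2v)\,ds$.

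Suppose that $D^2v(x)=0$. By (E4), the set of points at which $D^2v$ vanishes to infinite order is open and closed in the disc. It is empty, since $Dv$ is not constant. So the first nonzero Taylor term of $v$ at $x$ beyond the affine part has degree $d\ge3$. After a linear change of variables this term is harmonic. Therefore $x$ is an isolated zero of $Dv-Dv(x)$ with index $1-d\le-2$.

Regular values of $Dv$ close to $Dv(x)$ thus have at least two preimages. Every preimage contributes $-1$ to the degree. Hence the winding number is at most $-2$, a contradiction. //

**Theorem 2.6:** Let $Q\subset R^2$ be open, let $g\in C^1(Q)$, and let $Dg$ be locally injective. Then for each compact set $K\subset Q$ there are polynomials $g_k\to g$ in $C^1(K)$ whose Hessians are nonsingular on $K$.

**Proof:** It suffices to find $C^2$-approximations near $K$, so we may assume that $Q$ is connected. If $g$ or $-g$ is convex on all discs in $Q$, mollify $g$ and add or subtract a small multiple of $|x|^2$.

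In the remaining case, Proposition 2.1 shows that $g-l$ has no local extremum for any affine $l$. Hence

$$\mathcal A_-:=\{\lambda_2>0\}\qquad\text{and}\qquad\mathcal A_+:=\{\lambda_1<0\}$$

are a lower and an upper test set. Apply Proposition 2.4 with $F=\operatorname{tr}$ on a compact neighborhood $K_1\subset Q$ of $K$. In alternatives 2 and 3 the Hessian of $u$ is indefinite.

We show that $Du\to Dg$ uniformly on each compact set $K_2\subset\operatorname{int}K_1$ as $\varepsilon\to0$. Given $\sigma>0$, choose $r$ such that, for all $x\in K_2$, we have $B(x,r)\subset K_1$ and $|Dg-Dg(x)|\le\sigma$ on this disc. Let $\varepsilon\le\min\{\sigma,r\sigma\}$, and put

$$v(y):=u(y)-g(x)-Dg(x)^T(y-x),\qquad \zeta(y):=r^2-|y-x|^2 .$$

Then $|v|\le2r\sigma$ on the disc, and $|Dv|\le2\sigma$ wherever alternative 1 fails. Where it holds, $v$ is harmonic, and the Laplacian of $\zeta^2|Dv|^2$ is at least

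$$-(8\zeta+6|D\zeta|^2)\,|Dv|^2\ \ge\ -24r^2|Dv|^2 .$$

So $\zeta^2|Dv|^2+12r^2v^2$ is subharmonic there. The maximum principle gives $r^4|Dv(x)|^2\le52r^4\sigma^2$. Thus $|Du(x)-Dg(x)|\le8\sigma$.

Finally choose $r$ such that, for all $x\in K$, the disc $B(x,r)$ lies in $\operatorname{int}K_1$ and $Dg$ is injective on it. On its boundary circle, $Dg-Dg(x)$ has winding number $\pm1$ and is bounded away from zero, uniformly in $x\in K$. For small $\varepsilon$ the same is true of $Du-Du(x)$. By Lemma 2.5, $D^2u$ is indefinite on $K$. //

Note: Let $x^o$ be a strongly stable stationary solution of $P(0)$, and take for $K$ a small disc about $x^o$. Since $\det D^2g_k$ has one sign on $K$, the degree counts the solutions of $Dg_k(x)=t$. Hence there is some $a>0$ such that, for large $k$ and $|t|\le a$, the program with objective $g_k(x)-t^Tx$ has exactly one stationary solution in $K$. It is nondegenerate, and it converges to $x(t)$ uniformly in $t$.

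## 3. Smoothing under second-order regularity conditions

Throughout this section $g\in C^{1,1}(Q)$. We use the following properties of the directional derivative; see [15, §3] and [17].

**(P1)** The multifunction $\Delta Dg(\cdot\,;\cdot)$ is closed and locally bounded, and it is positively homogeneous in the direction.

**(P2)** If $D^2g$ belongs almost everywhere near $x$ to a compact convex set $\mathcal M$, then $\Delta Dg(x;h)\subset\mathcal Mh$.

A matrix $S\in\mathbb S$ will be called *regular at $x$* if

$$Sh\notin\Delta Dg(x;h)\qquad\text{for all } h\ne0 .$$

This is condition (1.1) for the function $g_S(y):=g(y)-\frac12y^TSy$. It holds if and only if $|Dg_S(y)-Dg_S(y')|\ge c|y-y'|$ near $x$ for some $c>0$. Thus regularity is an open property of the pair $(x,S)$. On compact sets of regular pairs, the constant $c$ and the size of the neighborhood can be chosen uniformly.

We also recall a lemma of John [13]. It follows by continuing the local inverse along the radii of the ball of radius $\mu r$ about $\Phi(x^o)$.

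**Lemma 3.1:** Let $\Phi:B(x^o,r)\subset R^N\to R^N$ have Lipschitz modulus $L$. Suppose that at each interior point $\Phi$ has a local inverse with Lipschitz modulus $1/\mu$. Then $|\Phi(x)-\Phi(y)|\ge\mu|x-y|$ on the interior of $B(x^o,\mu r/L)$.

Now we state the main result.

**Theorem 3.2:** Let $Q\subset R^2$ be open and $g\in C^{1,1}(Q)$. Let $U$ be a nonempty, bounded, connected open set with $\operatorname{cl}U\subset Q$. Denote by $\mathcal R$ the set of matrices which are regular at every point of $\operatorname{cl}U$. Then there are polynomials $g_k$ and a compact set $\mathcal H\subset\mathbb S$ such that

1. $g_k\to g$ in $C^1(\operatorname{cl}U)$;
2. $\operatorname{dist}(D^2g_k(x),\mathcal H)\to0$ uniformly for $x\in\operatorname{cl}U$;
3. $H-S$ is nonsingular for all $H\in\mathcal H$ and all $S\in\mathcal R$.

**Proof:** Steps 1 to 5 establish the following assertion.

> (+) For each compact set $\mathcal C\subset\mathcal R$ there are $C^2$-functions $u$ near $\operatorname{cl}U$, arbitrarily close to $g$ in $C^1(\operatorname{cl}U)$, such that $D^2u(x)-S$ is nonsingular for all $x\in\operatorname{cl}U$ and $S\in\mathcal C$.

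Choose a bounded connected open set $\Omega\supset\operatorname{cl}U$, with closure in $Q$, such that all $S\in\mathcal C$ are regular on $\operatorname{cl}\Omega$. Let $\mathcal K$ be the closure of the set of Hessians of $g$ at those points of $\Omega$ where $Dg$ is differentiable. This set is compact, and $H-S$ is nonsingular for all $H\in\mathcal K$ and $S\in\mathcal C$.

*Step 1: Reduction to saddle points.* Apply Proposition 2.1 to $\pm g_S$ on $\Omega$. For each $S\in\mathcal C$ it shows that the matrices $H-S$, $H\in\mathcal K$, are all positive definite, all negative definite, or all indefinite. This splits $\mathcal C$ into three compact sets.

Let $N>|H-S|$ for all $H\in\mathcal K$ and $S\in\mathcal C$. Replace each $S$ of the first kind by the matrices $S_e:=S+Nee^T$, $|e|=1$. Replace each $S$ of the second kind by the matrices $S_e:=S-Nee^T$. For $H\in\operatorname{conv}\mathcal K$, the quadratic form $H-S_e$ has opposite signs on $e$ and $e^\perp$. By (P2), each $S_e$ is regular on $\Omega$.

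If $A-S$ is singular, then so is $A-S_e$ when $e$ is orthogonal to a null vector of $A-S$. It therefore suffices to prove (+) under the following assumption: all $S\in\mathcal C$ are regular on $\Omega$, and $H-S$ is indefinite for all $H\in\mathcal K$ and $S\in\mathcal C$.

*Step 2: The operator.* For $A\in\mathbb S$ define

$$a(A):=\min_{H\in\mathcal K}\lambda_2(A-H),\qquad b(A):=\max_{H\in\mathcal K}\lambda_1(A-H).$$

Both functions are continuous and nondecreasing in the semidefinite order. For some $\delta>0$ we have

$$a\ge4\delta\quad\text{and}\quad b\le-4\delta\qquad\text{on }\mathcal C .$$

Write $A=\tau I+A^\circ$ with $\operatorname{tr}A^\circ=0$. The eigenvalues of $A$ are $\tau\pm|A^\circ|$. Hence

$$a(A)+b(A)=2\tau+\gamma(A^\circ),$$

where $\gamma$ has Lipschitz modulus $2$. Moreover $\gamma$ is bounded, since $a(A^\circ)-|A^\circ|$ and $b(A^\circ)+|A^\circ|$ are bounded. Let $\gamma_\theta$ be a mollification of $\gamma$ at scale $\theta\in(0,1)$, and put

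$$F(A):=2\tau+(1-\theta)\gamma_\theta(A^\circ).$$

For $P\succeq0$ we have $2|P^\circ|\le\operatorname{tr}P$. So $F$ is an elliptic operator. We fix $\theta$ so small that

$$|F-(a+b)|\le\delta\quad\text{on }\mathbb S. \tag{3.1}$$

Suppose that $\varphi$ is $C^2$ and $g-\varphi$ has a local maximum at $x\in\Omega$. Jensen's lemma [6, Lemma A.3] gives $H\preceq D^2\varphi(x)$ for some $H\in\mathcal K$, and hence $b(D^2\varphi(x))\ge0$. Together with the analogous statement for minima, this shows that

$$\mathcal A_-:=\{b>-\delta\}\qquad\text{and}\qquad\mathcal A_+:=\{a<\delta\}$$

are a lower and an upper test set for $g$ on $\Omega$.

*Step 3: Further regular matrices.* Put $\mathcal G:=\{a\ge3\delta,\ b\le-3\delta\}$ and

$$\mathcal C':=\{A\in\mathcal G\mid F(A)=0,\ A-S\text{ is semidefinite for some }S\in\mathcal C\}.$$

The set $\mathcal C'$ is closed, and it is bounded by ellipticity. We claim that its elements are regular on $\Omega$.

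Let $A'\in\mathcal G$ be regular at $x\in\Omega$. The Lipschitzian local inverse of $Dg_{A'}$ is defined on a disc. Almost everywhere its derivative is $(H-A')^{-1}$ for some $H\in\mathcal K$, and this has norm at most $1/(3\delta)$. Hence

$$|Dg_{A'}(y)-Dg_{A'}(y')|\ge3\delta|y-y'|\quad\text{near } x.$$

So every matrix within distance $\delta$ of $A'$ is regular at $x$.

If $A\in\mathcal C'$ and $S\in\mathcal C$ have a semidefinite difference, the segment joining them lies in $\mathcal G$, by the monotonicity of $a$ and $b$. Passing along it in steps of length at most $\delta$ proves the claim.

By compactness, there are $r>0$ and $c>0$ such that $\operatorname{cl}U+B(0,2r)\subset\Omega$ and

$$|Dg_A(y)-Dg_A(y')|\ge c|y-y'|\qquad(A\in\mathcal C',\ x\in\operatorname{cl}U,\ y,y'\in B(x,r)). \tag{3.2}$$

*Step 4: The approximation.* Apply Proposition 2.4 on $\operatorname{cl}U+B(0,2r)$, with the operator and the test sets of Step 2. The function $F$ is bounded below on $\mathcal A_-$ and bounded above on $\mathcal A_+$. Hence $F(D^2u)$ is bounded independently of $\varepsilon$. By (E2), we have $u\to g$ in $C^1(\operatorname{cl}U+B(0,r))$ as $\varepsilon\to0$. Let $\varepsilon$ be so small that $|Du-Dg|<cr/2$ on this set.

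*Step 5: Nonsingularity.* Let $x\in\operatorname{cl}U$, $S\in\mathcal C$ and $A:=D^2u(x)$. We show that $A-S$ is indefinite. Otherwise it is semidefinite, and by symmetry we may suppose that $A\succeq S$.

Then $a(A)\ge4\delta$. This excludes alternative 3 at $x$, so $F(A)\le0$. Now (3.1) gives $b(A)\le-3\delta$, which excludes alternative 2. Thus $F(A)=0$, and $A\in\mathcal C'$.

Put $v(y):=u(y)-\frac12y^TAy$. Let $y\in B(x,r)$ be a point at which $D^2v$ is semidefinite, say $D^2u(y)\succeq A$. Then $a(D^2u(y))\ge3\delta$, so alternative 3 fails at $y$. Hence $F(D^2u(y))\le0=F(A)$, and ellipticity forces $D^2u(y)=A$. Since $A\notin\mathcal A_-\cup\mathcal A_+$, alternative 1 holds at $y$. The case $D^2u(y)\preceq A$ is symmetric.

So $v$ satisfies the first hypothesis of Lemma 2.5 with the operator $F(A+\cdot)$. On the boundary of $B(x,r)$, the field $Dv-Dv(x)$ differs by less than $cr$ from $Dg_A-Dg_A(x)$. By (3.2), it has no zero there and has winding number $\pm1$. Lemma 2.5 says that $D^2v(x)$ is indefinite. But $D^2v(x)=0$. This contradiction proves (+).

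*Step 6: A single sequence.* Let $L$ exceed the local Lipschitz moduli of $Dg$ on $\operatorname{cl}U$, so that $\pm LI\in\mathcal R$. The set $\mathcal R$ is open. Exhaust it by compact sets $\mathcal C_k\subset\operatorname{int}\mathcal C_{k+1}$ containing $\pm LI$. By (+) and polynomial approximation, there are polynomials $g_k\to g$ in $C^1(\operatorname{cl}U)$ such that $D^2g_k-S$ is nonsingular on $\operatorname{cl}U$ for all $S\in\mathcal C_k$.

In particular, no eigenvalue of $D^2g_k$ equals $\pm L$ on the connected set $\operatorname{cl}U$. On a small disc in $U$, the function $g-\frac L2|x|^2$ is strongly concave. After a linear perturbation it has a strict maximizer at the center. For large $k$, the corresponding function formed with $g_k$ also has an interior maximizer. Hence $\lambda_2(D^2g_k)\le L$ at one point, and so on all of $\operatorname{cl}U$. Likewise $\lambda_1(D^2g_k)\ge-L$.

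Let $\mathcal H$ be the set of all cluster points of sequences $D^2g_k(x^k)$ with $x^k\in\operatorname{cl}U$. It is compact, and assertion 2 holds. For $S\in\mathcal R$, a ball of some radius $\rho>0$ about $S$ lies in $\mathcal C_k$ for all large $k$. So $D^2g_k-S$ has no eigenvalue in $(-\rho,\rho)$ on $\operatorname{cl}U$. This gives assertion 3. //

The local Lipschitz moduli of $Dg$ and of its inverse can now be recovered exactly from smooth approximations.

**Corollary 3.3:** Let $g$ be of class $C^{1,1}$ near $x^o\in R^2$, and let $0<\mu\le L$. The following statements are equivalent.

(a) $\mu\le|z|\le L$ for all unit vectors $h$ and all $z\in\Delta Dg(x^o;h)$.

(b) For each $\varepsilon\in(0,\mu)$ there is a disc about $x^o$ on which $g$ is a $C^1$-limit of polynomials $g_k$ with

$$\mu-\varepsilon\le|\lambda_i(D^2g_k)|\le L+\varepsilon,\qquad i=1,2 .$$

**Proof:** Assume (a). By (P1), the bounds in (a) hold with $\mu-\varepsilon/2$ and $L+\varepsilon/2$ at all points of a closed disc about $x^o$. Hence $sI$ is regular on this disc whenever $|s|\notin[\mu-\varepsilon/2,\,L+\varepsilon/2]$. By Theorem 3.2, no such $s$ is an eigenvalue of a matrix in $\mathcal H$. A tail of the sequence $\{g_k\}$ therefore satisfies (b).

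Assume (b). By Lemma 3.1,

$$(\mu-\varepsilon)|x-y|\le|Dg_k(x)-Dg_k(y)|\le(L+\varepsilon)|x-y|$$

on a neighborhood of $x^o$ independent of $k$. These inequalities pass to $Dg$. Since $\varepsilon$ is arbitrary, (a) follows. //

## 4. A discussion of the smoothing results

**4.1.** Mollification cannot replace the construction above. With $s_+:=\max\{s,0\}$, define

$$2\varphi(x):=-x_1^2+5x_2^2-2(x_2-x_1)_+^2-2(-x_2-x_1)_+^2+4(-x_1)_+^2 .$$

Let $\pm$ denote the sign of $x_2$. On the regions $x_1>|x_2|$, $\;0<x_1<|x_2|$, $\;-|x_2|<x_1<0$ and $x_1<-|x_2|$, the Hessian of $\varphi$ is, respectively,

$$\begin{pmatrix}-1&0\\0&5\end{pmatrix},\quad\begin{pmatrix}-3&\pm2\\\pm2&3\end{pmatrix},\quad\begin{pmatrix}1&\pm2\\\pm2&3\end{pmatrix},\quad\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$

Since $\varphi_{22}\ge1$, the pair $(x_1,\varphi_2)$ is a piecewise linear coordinate system on $R^2$. With $\varphi_2$ fixed, the slope of $\varphi_1$ with respect to $x_1$ is $\det D^2\varphi/\varphi_{22}\le-1/3$. Hence $D\varphi$ is a piecewise linear homeomorphism. For each $N>0$, the function $g(x):=\varphi(x_1,Nx_2)$ therefore satisfies (1.1) everywhere.

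Let $\rho\ge0$ be a radial mollifier supported in $B(0,1)$, and let $g^s$ be the mollification of $g$ at scale $s$. By symmetry, $D^2g^s$ is diagonal on the $x_1$-axis. It is indefinite at $(s,0)$. At $(-s,0)$ it equals

$$\operatorname{diag}\big(1-2\vartheta,\ N^2(3-2\vartheta)\big),$$

where $\vartheta$ is the mass which the translated kernel gives to the sector $N|x_2|<-x_1$. This mass does not depend on $s$, and it is less than $1/2$ for large $N$. Fix such an $N$. Then, for every $s>0$, the Hessian of $g^s$ is singular at some point between $(-s,0)$ and $(s,0)$.

**4.2.** Since one sequence in Theorem 3.2 serves all perturbations, the theorem also applies when $g$ is part of a larger program. Consider

$$\min_{x\in R^n}\ \{\,g(E^Tx)+f_o(x)\mid f_i(x)=0,\ i\le p;\ \ f_i(x)\le0,\ p<i\le m\,\}.$$

Here $E^Tx=(x_1,x_2)$, the function $g$ is of class $C^{1,1}$, and $f_o,\dots,f_m$ are of class $C^2$. The Karush-Kuhn-Tucker points correspond to the zeros of Kojima's function

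$$\Psi(x,y):=\Big(E\,Dg(E^Tx)+Df_o(x)+\sum_iy_i^+Df_i(x),\ \ \big(f_i(x)-y_i^-\big)_{i=1}^m\Big).$$

For inequalities, $y_i^+=\max\{y_i,0\}$ and $y_i^-=\min\{y_i,0\}$. For equations, $y_i^+=y_i$ and $y_i^-=0$. A zero of $\Psi$ is *strongly regular* if $\Psi$ has a Lipschitzian local inverse there; see [14].

**Proposition 4.1:** Let $(x^o,y^o)$ be a strongly regular zero of $\Psi$. Then there are polynomials $g_k$, converging to $g$ in $C^1$ near $E^Tx^o$, whose Kojima functions satisfy

$$|\Psi_k(w)-\Psi_k(w')|\ge\mu|w-w'|$$

on a neighborhood of $(x^o,y^o)$. Both the neighborhood and the number $\mu>0$ are independent of $k$.

**Proof:** Put $a_i:=Df_i(x^o)$ and $W:=D^2f_o(x^o)+\sum_i(y_i^o)^+D^2f_i(x^o)$. Let $J$ be the set of all $r\in[0,1]^m$ such that $r_i=1$ if $i\le p$ or $y_i^o>0$, and $r_i=0$ if $i>p$ and $y_i^o<0$. Define

$$M_r(h,v):=\Big(Wh+\sum_ir_iv_ia_i,\ \ \big(a_i^Th-(1-r_i)v_i\big)_{i=1}^m\Big).$$

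For $r\in J$ and $z\in\Delta Dg(E^Tx^o;E^Th)$, the vector $M_r(h,v)+(Ez,0)$ is a limit of difference quotients of $\Psi$ in direction $(h,v)$. Indeed, use the sequences defining $z$. For each inequality with $y_i^o=0$ and $v_i\ne0$, place the increment of $y_i$ so that the fraction $r_i$ of it lies in the positive half-line. Strong regularity therefore gives

$$M_r(h,v)+(Ez,0)\ne0\qquad\big(r\in J,\ (h,v)\ne0,\ z\in\Delta Dg(\xi;E^Th)\big) \tag{4.1}$$

at $\xi=E^Tx^o$. By (P1), this remains true for all $\xi$ in a closed disc $\operatorname{cl}U$ about $E^Tx^o$. Take $g_k$ and $\mathcal H$ from Theorem 3.2.

We claim that the linear map $(h,v)\mapsto M_r(h,v)+(EHE^Th,0)$ is nonsingular for all $r\in J$ and $H\in\mathcal H$. Suppose that $(h,v)\ne0$ is in its kernel. By (4.1), we have $e:=E^Th\ne0$. Consider the subspace

$$\Lambda:=\{(E^Th',z')\mid M_r(h',v')+(Ez',0)=0\text{ for some }v'\}\subset R^2\times R^2 .$$

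The defining system has at least a two-dimensional space of solutions $(h',v',z')$. By (4.1), this space maps injectively onto $\Lambda$. For any two solutions,

$$(E^Th')^Tz''=-h'^TWh''-\sum_ir_i(1-r_i)v_i'v_i''=(E^Th'')^Tz' .$$

Hence $\Lambda$ is a Lagrangian plane, and it contains $(e,He)$. The Lagrangian planes containing this vector are the graphs of the matrices $S_s:=H+s\,e^\perp(e^\perp)^T$, $s\in R$, together with their limit as $s\to\infty$.

By (4.1), the plane $\Lambda$ meets the closed cone

$$\{(d,z)\mid z\in\Delta Dg(\xi;d),\ \xi\in\operatorname{cl}U\}$$

only at $0$. The same is then true of nearby planes. So some $S_s$ is regular on $\operatorname{cl}U$. Since $H-S_s$ is singular, this contradicts Theorem 3.2, and the claim is proved.

By the claim, assertion 2 of Theorem 3.2 and compactness, there is a fixed ball about $(x^o,y^o)$ on which, for large $k$, all matrices in Clarke's generalized Jacobian of $\Psi_k$ are uniformly bounded and have uniformly bounded inverses. Clarke's inverse function theorem [5] and Lemma 3.1 complete the proof. //

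**4.3.** The restriction to two variables in $g$ is essential to our proofs. It enters through the $C^2$-estimates for nonconvex operators and through Lemma 2.3. Above all, two distinct matrices on a level set of an elliptic operator have an indefinite difference, and only in the plane does this force the difference to be nonsingular. We do not know whether Theorems 2.6 and 3.2 hold for functions of three or more variables.
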